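\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tO}{\tilde{O}}

\title{A Short Convergence Proof for Iterative Free-Endpoint Control\\
of Bilinear Systems with a Large Control Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic optimal control problems for bilinear systems are often approached
through a sequence of Riccati equations. Wang and Li designed such an iteration
for inhomogeneous systems with a free endpoint, and their main theorem asserts
that it is contractive, hence convergent, when the control weight is large. We
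give a short, self-contained proof. All terms involving the weight are treated
as one polynomial perturbation of a fixed linear system. A bound on the size and
the Lipschitz constant of this perturbation then yields the existence of the
iterates, an invariant set, and the contraction inequality. As in the original
proof, the contraction holds on a bounded set, which may be arbitrarily large,
and the required weight depends on this set. An example shows that this
dependence is unavoidable. After a factor of two in the iteration is corrected,
the limit is the unique global minimizer for all sufficiently large weights. The
arguments extend to ensembles with continuous data on a compact parameter set,
with thresholds independent of the sampling.
\end{abstract}

\section{Introduction}

Spin populations in magnetic resonance and neuron populations under external
stimulation are commonly modeled as families of bilinear systems that share one
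input. Steering such a family toward a target with little energy leads to a
large nonlinear two-point boundary value problem. A practical approach is to
freeze the coefficients along the previous trajectory, solve the resulting
linear problem by a Riccati equation, and repeat.

Hofer and Tibken \cite{HT} introduced a scheme of this kind for a single
bilinear system and outlined a convergence proof; see \cite{AG,LL} for related
schemes. Wang and Li extended it to ensembles with fixed endpoints \cite{WLfixed}
and to inhomogeneous ensembles with free endpoints \cite{WL}. The main result of
the latter paper, \cite[Theorem~1]{WL}, is proved by following the difference of
two iterates through each equation in turn. This takes five coupled estimates,
nine coefficients built from closed-loop transition matrices, and a comparison
of the nine entries of a contraction matrix. These quantities depend on the
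iterates, so the argument also needs the Riccati solutions to exist and to stay
in a bounded set, which is asserted there without details. Smith and Bullo
\cite{SB} proved contractivity of a different iteration, the method of
successive approximations, for contracting dynamics and a compact control set.

Here we prove the theorem of Wang and Li without forming any equation for a
difference of iterates. We keep only the constant-coefficient linear terms of
the iteration on the left-hand side and invert them once. Everything else,
including the quadratic Riccati term, is polynomial in the old and new iterates
and linear in the inverse weight $R^{-1}$. On a bounded set it is therefore
small, with a small Lipschitz constant in both iterates. The bound in the new
iterate shows that a step can be carried out, and the bound in the old iterate
shows that the step is a contraction. The mechanism is the classical uniform
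contraction principle \cite[Chapter~2]{CH}, whose short argument we include. Our
contribution is the reduction to it.

Section~\ref{sec:single} recalls the iteration, proves the convergence theorem
in Section~\ref{sec:conv}, and then examines the optimality of the limit.
Section~\ref{sec:ens} treats ensembles. Section~\ref{sec:ex} gives two scalar
examples, which explain the restriction to bounded sets and the corrected
factor. The convergence proof uses none of the material that follows it.
Equation and theorem numbers in \cite{WL} refer to its arXiv version.

\section{The Iterative Method for Inhomogeneous Bilinear Systems}
\label{sec:single}

We consider the problem
\begin{equation}\label{P1}\tag{P1}
\begin{aligned}
\min\quad & J(u)=\frac12\int_0^{t_f}u^TRu\,dt+\|x(t_f)-x_d\|_2^2,\\
\text{s.t.}\quad & \dot x=Ax+Bu+\cB(u)x+g,\qquad x(0)=x_0,
\end{aligned}
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, and $\cB(u)=\sum_{i=1}^m u_iB_i$. The
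matrices $A,B,B_i$ and the vectors $g,x_0,x_d$ are fixed. The weight $R$ is
symmetric positive definite, and $r$ denotes its smallest eigenvalue; a large
weight means a large $r$. We put
\[
N(x)=[B_1x,\dots,B_mx],\qquad \Lambda(x)=B+N(x),
\]
so that $\cB(u)x=N(x)u$ and the dynamics read $\dot x=Ax+\Lambda(x)u+g$.

\subsection{Iteration Equations}
\label{sec:iter}

For $x,p,\xi\in\R^n$, let
$S(\xi,x)=N(\xi)R^{-1}\Lambda(x)^T+\Lambda(x)R^{-1}N(\xi)^T$, and define the
$n\times n$ matrices $\tA(x,p)$ and $\tO(x)$ by
\begin{equation}\label{eq:coef}
\tA(x,p)\,\xi=A\xi-\theta S(\xi,x)p,\qquad
\tO(x)=\Lambda(x)R^{-1}\Lambda(x)^T-\theta S(x,x).
\end{equation}
For $\theta=1$ these are exactly the coefficients of \cite[(5)--(6)]{WL}; in
particular, $\tO(x)=BR^{-1}B^T-N(x)R^{-1}N(x)^T$. We carry the parameter
$\theta$ because Section~\ref{sec:opt} needs the value $\frac12$.

Fix $\alpha\in\R$ and any norms $|\cdot|$ on $\R^n$ and $\R^{n\times n}$, such as
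the $\ell^1$ norm and its induced matrix norm used in \cite{WL}. Let $\W$ be the
Banach space of continuous triples
$w=(w_1,w_2,w_3)=(x,K,s):[0,t_f]\to\R^n\times\R^{n\times n}\times\R^n$ with
\[
\|w\|=\sum_{i=1}^3\|w_i\|_\alpha,\qquad
\|w_1\|_\alpha=\sup_t e^{-\alpha t}|w_1(t)|,\qquad
\|w_i\|_\alpha=\sup_t e^{-\alpha(t_f-t)}|w_i(t)|\quad(i=2,3).
\]
This norm is equivalent to the supremum norm.

Given an old iterate $v\in\W$, evaluate the coefficients along it, that is, set
$\tA=\tA(v_1,v_2v_1+v_3)$ and $\tO=\tO(v_1)$. The new iterate
$Tv=(T_1v,T_2v,T_3v)$ is the solution $(x,K,s)$ on $[0,t_f]$ of
\begin{equation}\label{eq:step}
\begin{aligned}
\dot x&=\tA x-\tO(Kx+s)+g, & x(0)&=x_0,\\
\dot K&=-K\tA-\tA^TK+K\tO K, & K(t_f)&=2I,\\
\dot s&=-\tA^Ts+K\tO s-Kg, & s(t_f)&=-2x_d.
\end{aligned}
\end{equation}
For $\theta=1$, the maps $T_1,T_2,T_3$ are the operators of
\cite[(16)--(18)]{WL}. System \eqref{eq:step} has at most one solution: the
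equation for $K$ involves neither $x$ nor $s$ and is locally Lipschitz, and the
equations for $s$ and then $x$ are linear. Existence has to be proved, since
$\tO$ need not be positive semidefinite and $K$ may blow up.

\subsection{Convergence of the Iteration}
\label{sec:conv}

Let $\bar w\in\W$ be the solution of \eqref{eq:step} with $\tA=A$ and $\tO=0$. It
exists because the equations are then linear and can be solved in the order
$K,s,x$. It does not depend on $R$.

\begin{theorem}[{Wang and Li \cite[Theorem~1]{WL}, for $\theta=1$}]
\label{thm:main}
Fix $\theta\in\R$ and a closed bounded set $D\subset\W$ with $\bar w$ in its
interior. There is a constant $c>0$, independent of $R$, with the following
property. Let $M$ be the $3\times3$ matrix whose entries $m_{ij}$ all equal
$\mu=c/r$, and suppose that $R$ is so large that
\begin{equation}\label{eq:crit}
|m_{11}|+|m_{21}|+|m_{31}|<1,\qquad\text{that is,}\quad r>3c.
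\end{equation}
Then the eigenvalues of $M$ lie in the open unit disc, $T$ is defined on $D$ and
maps $D$ into itself, and for all $v,v'\in D$,
\begin{equation}\label{eq:contr}
\begin{bmatrix}\|T_1v-T_1v'\|_\alpha\\ \|T_2v-T_2v'\|_\alpha\\
\|T_3v-T_3v'\|_\alpha\end{bmatrix}
\le M
\begin{bmatrix}\|v_1-v_1'\|_\alpha\\ \|v_2-v_2'\|_\alpha\\
\|v_3-v_3'\|_\alpha\end{bmatrix}
\quad\text{componentwise.}
\end{equation}
Moreover, $T$ has a unique fixed point $w^*=(x^*,K^*,s^*)$ in $D$, and for every
$w^{(0)}\in D$ the iterates $w^{(k+1)}=Tw^{(k)}$ satisfy
$\|w^{(k)}-w^*\|\le\mu^k\|w^{(0)}-w^*\|$. In particular, $x^{(k)}\to x^*$,
$K^{(k)}\to K^*$ and $s^{(k)}\to s^*$ uniformly.
\end{theorem}

\begin{proof}
With $E=\tA-A$, the differential equations in \eqref{eq:step} for $w=(x,K,s)$
are
\begin{equation}\label{eq:split}
\begin{bmatrix}\dot x-Ax-g\\ \dot K+KA+A^TK\\ \dot s+A^Ts+Kg\end{bmatrix}
=
\begin{bmatrix}Ex-\tO(Kx+s)\\ -KE-E^TK+K\tO K\\ -E^Ts+K\tO s\end{bmatrix}
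=:F(v,w).
\end{equation}
If the right-hand side is replaced by a given $f\in\W$, variation of constants
shows that the unique solution with the boundary values in \eqref{eq:step} is
$\bar w+Gf$, where
\begin{align*}
(Gf)_1(t)&=\int_0^t e^{A(t-\sigma)}f_1(\sigma)\,d\sigma,\\
(Gf)_2(t)&=-\int_t^{t_f}e^{A^T(\sigma-t)}f_2(\sigma)e^{A(\sigma-t)}\,d\sigma,\\
(Gf)_3(t)&=\int_t^{t_f}e^{A^T(\sigma-t)}
\big[(Gf)_2(\sigma)g-f_3(\sigma)\big]\,d\sigma .
\end{align*}
Thus $G$ is a bounded linear operator on $\W$, independent of $R$, and
\begin{equation}\label{eq:fix}
w\text{ solves \eqref{eq:step}}\quad\Longleftrightarrow\quad
w=\Psi(v,w):=\bar w+GF(v,w).
\end{equation}

Each term of $F$ contains exactly one factor $E$, $E^T$ or $\tO$. Hence, by
\eqref{eq:coef}, $F=\sum_{i,j}(R^{-1})_{ij}F^{ij}$, where the $F^{ij}$ are
polynomials in $(v(t),w(t))$ that do not depend on $R$, and
$|(R^{-1})_{ij}|\le1/r$. The values of all triples in $D$ lie in one bounded
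set, on which polynomials are bounded and Lipschitz. Choose $\rho>0$ such that
$D$ contains the closed ball of radius $\rho$ about $\bar w$. Taking suprema over
$t$ and applying $G$, we obtain a constant $c>0$, independent of $R$, such that,
with $\mu=c/r$,
\begin{equation}\label{eq:key}
\|\Psi(v,w)-\bar w\|\le\mu\rho,\qquad
\|\Psi(v,w)-\Psi(v',w')\|\le\frac{\mu}{2}\big(\|v-v'\|+\|w-w'\|\big)
\end{equation}
for all $v,w,v',w'\in D$.

Now assume \eqref{eq:crit}, so that $\mu<\frac13$. For each $v\in D$,
\eqref{eq:key} says that $\Psi(v,\cdot)$ is a contraction of the complete metric
space $D$ into itself. It has a fixed point by Banach's theorem, so by
\eqref{eq:fix} the triple $Tv$ exists and lies in $D$. Taking $w=Tv$ and $w'=Tv'$
in \eqref{eq:key} gives
\[
\|Tv-Tv'\|\le\frac{\mu}{2}\|v-v'\|+\frac12\|Tv-Tv'\|,
\qquad\text{hence}\qquad \|Tv-Tv'\|\le\mu\|v-v'\|.
\]
This proves \eqref{eq:contr}, since each entry on its left is at most
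$\|Tv-Tv'\|$ and each entry on its right equals $\mu\|v-v'\|$. The eigenvalues of
$M$ are $0$, $0$ and $3\mu<1$. Banach's theorem, now applied to $T:D\to D$, gives
the remaining assertions.
\end{proof}

\begin{remark}[The role of $D$]\label{rem:D}
Every continuous initial triple is covered, because $D$ may be a ball about
$\bar w$ that contains it. One may also use the sets $D_1\times D_2\times D_3$ of
\cite{WL}, which are products of balls centered at the $w^{(0)}_i$, with any
radii $l_i>\|w_i^{(0)}-\bar w_i\|_\alpha$. In \cite{WL} the bounded set is not
mentioned in the statement. It enters in the proof, where $M$ depends on the
norms of the iterates and $R$ is chosen together with the set. It cannot be
dispensed with: in Example~\ref{ex:blow}, no choice of $R$ makes
\eqref{eq:contr} valid on all of $\W$, or makes the iteration well defined from
every initial triple.
\end{remark}

\subsection{Global Optimality of the Limit}
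\label{sec:opt}

Let $(x,K,s)$ be a fixed point of $T$, and put $p=Kx+s$ and
$u=-R^{-1}\Lambda(x)^Tp$. Differentiating $p$ and using \eqref{eq:step} gives
$\dot p=-\tA^Tp$. By \eqref{eq:coef},
\[
\tA x-\tO p=Ax+\Lambda(x)u,\qquad
p^T\tA\xi=p^TA\xi+2\theta\,p^TN(\xi)u\quad(\xi\in\R^n).
\]
Since $N(\xi)u=\cB(u)\xi$, it follows that
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot x&=Ax+\Lambda(x)u+g, & x(0)&=x_0,\\
\dot p&=-\big(A+2\theta\,\cB(u)\big)^Tp, & p(t_f)&=2(x(t_f)-x_d).
\end{aligned}
\end{equation}
The co-state equation of \eqref{P1} is $\dot p=-(A+\cB(u))^Tp$, which is the case
$\theta=\frac12$. The value $\theta=1$ comes from \cite[(4)]{WL}, where the term
quadratic in $p$ is doubled. This does not affect convergence, but the limit can
fail to be optimal (Example~\ref{ex:factor}). With the factor corrected, a large
weight guarantees optimality, and the hypotheses on value functions made in
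\cite[Theorem~2]{WL} are not needed.

\begin{theorem}\label{thm:opt}
Let $\theta=\frac12$, and let $D$ and $c$ be as in Theorem~\ref{thm:main}. There
is $r_0\ge3c$, independent of $R$, such that for $r>r_0$ and every
$w^{(0)}\in D$ the controls
\[
u^{(k)}=-R^{-1}\Lambda(x^{(k)})^T\big(K^{(k)}x^{(k)}+s^{(k)}\big)
\]
converge uniformly to a continuous control $u^*$, which is the unique global
minimizer of \eqref{P1} in $L^2([0,t_f];\R^m)$.
\end{theorem}

The proof is in the Appendix. It uses an exact formula for the increment of the
cost, a standard source of sufficient conditions (see, e.g., \cite{SA}).
Uniqueness under strong regularization is also a known phenomenon; for ensembles
with a compact convex control set, see Feng and Lu \cite{FL}.

\section{Extension to Inhomogeneous Bilinear Ensembles}
\label{sec:ens}

Let $A,B,B_i,g,x_0,x_d$ now depend continuously on a parameter $\beta$ in a
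compact set $\Omega\subset\R^d$. Let $X(t,\beta)$ be the state of the system with
parameter $\beta$ under a common control $u$. For a Borel probability measure
$\nu$ on $\Omega$, we minimize
\begin{equation}\label{eq:ens}
\frac12\int_0^{t_f}u^TRu\,dt
+\int_\Omega\|X(t_f,\beta)-x_d(\beta)\|_2^2\,d\nu(\beta).
\end{equation}
Normalized Lebesgue measure gives the continuum problem of
\cite[Section~3]{WL}, and $\nu=q^{-1}\sum_{j=1}^q\delta_{\beta_j}$ gives its
sampled version.

This is Problem \eqref{P1} in the Hilbert space $H=L^2(\nu;\R^n)$. Here $A$ and
the $B_i$ are multiplication operators, $B$ maps $\R^m$ into $H$, and transposes
are read as adjoints. The definitions of Section~\ref{sec:iter} carry over, with
$K(t)$ a bounded operator on $H$ and with $|\cdot|$ the Hilbert norm or the
operator norm.

\begin{corollary}\label{cor:ens}
Fix $\theta$, $\alpha$ and $\rho>0$, and let $D$ be the closed ball of radius
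$\rho$ about $\bar w$. Then Theorem~\ref{thm:main}, and for $\theta=\frac12$ also
Theorem~\ref{thm:opt}, hold for Problem \eqref{eq:ens}, with constants $c$ and
$r_0$ that do not depend on $\nu$.
\end{corollary}

\begin{proof}
The norms of $A,B,B_i,g,x_0,x_d$ are at most the maxima over $\Omega$ of their
pointwise spectral or Euclidean norms. Variation of constants therefore bounds
$\|G\|$, $\|\bar w\|$ and $J(0)$ independently of $\nu$. Each $F^{ij}$ is a fixed
finite sum of bounded multilinear expressions in the components of $v$ and $w$,
and the norms of these expressions are bounded in terms of $\theta$, $m$, $|B|$
and the $|B_i|$. Changing one argument at a time shows that $F^{ij}$ is bounded
and Lipschitz on $D\times D$, uniformly in $\nu$. So \eqref{eq:key} holds with
one constant $c$ for all $\nu$. The other tools in the two proofs are uniqueness
for locally Lipschitz equations, Banach's theorem, and the inequalities of
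Gr\"onwall and Cauchy--Schwarz, none of which requires finite dimension. The
constants $C_1,C_2$ in the Appendix depend only on $t_f$, $m$, $\alpha$, $\rho$
and the bounds just listed.
\end{proof}

\section{Examples}
\label{sec:ex}

Both examples use the original iteration, $\theta=1$, for the scalar system
\[
\dot x=ux,\qquad x(0)=1,\qquad t_f=1,
\]
with an arbitrary weight $R=r>0$. Here $\tA(x,p)=-2xp/r$ and $\tO(x)=-x^2/r$.

\begin{example}[No contraction on the whole space]\label{ex:blow}
Let $x_d=1$. For $a\in\R$, put $\phi_a(t)=e^{at(1-t)}$ and
$v_a=(\phi_a,2,-2\phi_a)$. This triple meets all three boundary conditions in
\eqref{eq:step}, and $\phi_a$ is the trajectory of the control $u=a(1-2t)$. Along
$v_a$ we have $p=0$, so the Riccati equation is $\dot K=-\phi_a^2K^2/r$ with
$K(1)=2$. Its solution is
\[
K(t)=\Big(\frac12-\frac1r\int_t^1\phi_a(\sigma)^2\,d\sigma\Big)^{-1}
\]
for as long as the bracket is positive. As $a$ runs through $\R$, the integral
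$\int_0^1\phi_a^2$ increases continuously from $0$ to $\infty$, so it equals
$r/2$ at some $a_r$. For $a\ge a_r$ the solution blows up in $[0,1]$, and $Tv_a$
does not exist. As $a\uparrow a_r$, the triples $v_a$ stay bounded while
$(T_2v_a)(0)\to\infty$. Hence no matrix $M$ satisfies \eqref{eq:contr} even for
all pairs of triples at which $T$ is defined.
\end{example}

\begin{example}[A nonoptimal limit for $\theta=1$]\label{ex:factor}
Let $x_d=0$ and take any fixed point of $T$; one exists for large $r$ by
Theorem~\ref{thm:main}. By \eqref{eq:limit}, the control $u=-xp/r$ satisfies
$\dot x=ux$ and $\dot p=-2up$, and therefore $\dot u=-u^2$. Since
$x(1)=\exp\int_0^1u\,dt>0$, we have $u(1)=-2x(1)^2/r\ne0$, so $u$ is not
constant. Replacing $u$ by its mean leaves $x(1)$ unchanged and strictly lowers
$\int_0^1u^2dt$. Thus $u$ is not optimal, however large $r$ is.
\end{example}

\section{Conclusion}

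One step of the iteration of Wang and Li is the equation $w=\bar w+GF(v,w)$,
where $G$ is a fixed bounded operator and $F$ is a polynomial with coefficients
of order $1/r$. For a weight that is large relative to a given closed bounded
neighborhood of $\bar w$, this form gives solvability, invariance and geometric
convergence on that neighborhood. The argument does not depend on the dimension,
so it covers sampled and continuum ensembles alike. With the corrected factor
$\theta=\frac12$ and a sufficiently large weight, the iteration computes the
unique optimal control.

\section{Appendix: Proof of Theorem \ref{thm:opt}}

Let $r>\max(1,3c)$. By Theorem~\ref{thm:main}, $u^{(k)}$ converges uniformly to
$u^*=-R^{-1}\Lambda(x^*)^Tp^*$, where $p^*=K^*x^*+s^*$. The triple
$(x^*,p^*,u^*)$ satisfies \eqref{eq:limit} with $\theta=\frac12$. Since
$w^*\in D$, the functions $x^*$ and $p^*$ are bounded independently of $R$. The
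cost $J(0)$ of the zero control is also independent of $R$, and so are the
constants $C_1,C_2$ below.

Let $u\in L^2$ satisfy $J(u)\le J(0)$, so that $\|u\|_{L^2}^2\le2J(0)$. Let $x$ be
its trajectory, and put $h=u-u^*$ and $y=x-x^*$. Then
\[
\dot y=\big(A+\cB(u)\big)y+\Lambda(x^*)h,\qquad y(0)=0.
\]
The inequalities of Gr\"onwall and Cauchy--Schwarz give
\[
\sup_t\|y(t)\|_2\le
\exp\Big(\int_0^{t_f}\|A+\cB(u)\|_2\,dt\Big)
\int_0^{t_f}\|\Lambda(x^*)h\|_2\,dt
\le C_1\|h\|_{L^2}.
\]
From \eqref{eq:limit} and $\Lambda(x^*)^Tp^*=-Ru^*$ we get, almost everywhere,
\[
\frac{d}{dt}\big((p^*)^Ty\big)=(p^*)^T\cB(h)y-(u^*)^TRh .
\]
Expanding the squares in $J$, using $p^*(t_f)=2(x^*(t_f)-x_d)$, and integrating
this identity, we find
\begin{align*}
J(u)-J(u^*)
&=\int_0^{t_f}\Big(\frac12h^TRh+(u^*)^TRh\Big)dt
+p^*(t_f)^Ty(t_f)+\|y(t_f)\|_2^2\\
&=\int_0^{t_f}\Big(\frac12h^TRh+(p^*)^T\cB(h)y\Big)dt+\|y(t_f)\|_2^2\\
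&\ge\Big(\frac r2-C_2\Big)\|h\|_{L^2}^2 ,
\end{align*}
where the last step uses the bounds on $p^*$ and $y$.

Put $r_0=\max(1,3c,2C_2)$ and let $r>r_0$. Every $u\ne u^*$ with $J(u)\le J(0)$
then has $J(u)>J(u^*)$. Taking $u=0$ in the last display shows that
$J(u^*)\le J(0)$, so every $u$ with $J(u)>J(0)$ also has $J(u)>J(u^*)$. Hence
$u^*$ is the unique global minimizer. \qed

\end{document}
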